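\documentclass[onefignum,onetabnum]{siamonline190516}
\usepackage{amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\newsiamremark{remark}{Remark}

\title{Bilevel Total Variation Learning as a Mathematical Program with Complementarity Constraints: Sharp Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far from feasibility a point can be when it nearly satisfies the complementarity (MPCC) reformulation of bilevel total variation learning. The setting is isotropic denoising with quadratic fidelity, a scalar weight, and forward differences on a rectangular image with $N$ pixels. At a fixed positive weight, a residual $\varepsilon$ controls the dual variable to order $\varepsilon^{1/(p-1)}$ and the image to order $\varepsilon^{p/(2p-2)}$, where $p$ is the growth order of the dual problem. We show that on square images the worst case is $\log_2p=N-O(\sqrt N)$ and that both exponents are attained. When the weight may vary, the best error bound exponent valid for all rectangular images with at most $N$ pixels is $2^{-\Theta(N)}$. The examples for this statement are global solutions that meet the hypotheses under which De los Reyes asserts MPCC-RCPLD, and no constraint qualification holds at them. The square root of the residual is an exact penalty at every positive optimal weight, and no higher power is exact for all image sizes. Finally, denoising an integer image with two nonzero pixels can produce nonzero gradients that are doubly exponentially small in the image width.
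\end{abstract}

\begin{keywords}
Bilevel optimization, total variation, mathematical programs with complementarity constraints, error bounds, singularity degree.
\end{keywords}

\begin{AMS}
90C33, 90C31, 68U10, 65K10
\end{AMS}

\section{Introduction}

Learning the weight of the Rudin--Osher--Fatemi model \cite{ROF} from training data is a basic problem of bilevel imaging \cite{DS,KP}. Its optimality conditions were obtained first by smoothing \cite{DS} and later by variational analysis \cite{DV}. De los Reyes \cite{DlR} wrote the image gradient and the dual variable in polar coordinates with a common angle. This turns the problem into a \emph{Mathematical Program with Complementarity Constraints (MPCC)}, to which nonlinear programming solvers can be applied. The stationarity and local uniqueness results of \cite{DlR} are derived from the constraint qualification MPCC-RCPLD, which is asserted there under mild hypotheses on the angles.

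A solver satisfies the constraints only up to a tolerance. One therefore needs an \emph{error bound}, that is, an estimate of the distance to the feasible set by a power of the residual. A bound with exponent one would be a natural strengthening of the results in \cite{DlR}, since it implies Abadie's condition and the exactness of the $\ell^1$ penalty \cite{LPR}. For anisotropic total variation such a bound holds by polyhedrality \cite{Rob}, even though the dual variable is often not unique \cite{GHK}.

For general convex quadratic inequalities, Wang and Pang \cite{WP} proved error bounds with exponent $2^{-k}$, where $k$ is a degree of singularity. Sturm \cite{Sturm} did the same for matrix inequalities, using facial reduction \cite{BW}. These exponents are attained by chains of the form $t_{l+1}^2\le t_l$. Repeated squaring also underlies Khachiyan's semidefinite programs with doubly exponential solutions (see \cite{PT}) and an ill-behaved bilevel program with nonconvex lower level \cite{BBST}. Gfrerer and Ye \cite{GY} gave an abstract MPCC, with nonunique lower-level multipliers, for which Guignard's condition fails. In all these examples the constraints are designed for the purpose. In total variation denoising the operator is fixed, all dual discs have the same radius, and only the image can be chosen. We are not aware of an earlier determination of the worst-case exponent in this setting.

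In this paper we show that the choice of the image alone produces nearly the worst behavior that the dimension allows. For quadratic fidelity, a scalar weight, and the forward difference gradient of \Cref{sec:problem} on $N$ pixels, we prove the following.
\begin{itemize}
\item At a fixed positive weight, the dual problem has growth order at most $2^{\nu+1}$, where $\nu$ is the dimension of the space of divergence-free fields. On every grid with at least four columns and three rows, we construct an image that attains this bound with $\nu$ reduced by less than half the number of rows (\Cref{thm:snake}).
\item With the weight as a variable, the worst-case exponent over rectangular images with at most $N$ pixels is $2^{-\Theta(N)}$. Images with three rows attain this order. The largest power of the residual that gives an exact penalty at positive optimal weights, for all image sizes, is $1/2$ (\Cref{thm:upperfree,thm:free}).
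\item The examples of \Cref{thm:free} satisfy the hypotheses for M-stationarity in \cite[Theorem 3.4]{DlR} but violate every constraint qualification, already on a $4\times3$ image. Those hypotheses therefore do not imply MPCC-RCPLD. We do not contradict the stationarity system itself, which concerns losses that depend only on the image.
\item For an integer image with two nonzero pixels, the denoised image has nonzero gradients that are doubly exponentially small in the width (\Cref{thm:tiny}).
\end{itemize}
The upper bounds use known techniques, which we credit where they appear. The constructions are the contribution.

The paper is organized as follows. \Cref{sec:problem} states the problem and relates its residual to the dual objective. \Cref{sec:fixed} treats a fixed weight and \Cref{sec:free} a variable one. \Cref{sec:tiny} concerns the size of nonzero gradients, and \Cref{sec:conclusions} lists the questions left open.

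\section{Problem Statement and Dual Formulation}\label{sec:problem}

Fix integers $n\ge2$ and $h\ge1$. We use three sets of index pairs $(i,j)$:
\begin{itemize}
\item the \emph{pixels}, with $0\le i\le n+1$ and $0\le j\le h+1$;
\item the \emph{cells}, with $0\le i\le n$ and $0\le j\le h$;
\item the \emph{faces}, with $0\le i\le n-1$ and $0\le j\le h-1$.
\end{itemize}
There are $N=(n+2)(h+2)$ pixels and $m=(n+1)(h+1)$ cells. The indicator of an index is $\one_{i,j}$, and $\|\cdot\|$ is the Euclidean norm. The gradient of an image $u\in\R^N$ is defined on the cells by
\[
(\K u)_{i,j}=(u_{i+1,j}-u_{i,j},\;u_{i,j+1}-u_{i,j}).
\]
Both difference matrices then have full row rank, as \cite{DlR} requires. For a field $q=(q^x,q^y)$ on the cells, extended by zero, the adjoint is
\[
(\K^\star q)_{i,j}=q^x_{i-1,j}+q^y_{i,j-1}-q^x_{i,j}-q^y_{i,j}.
\]
If $q^x_{i,j}$ and $q^y_{i,j}$ are read as flows from pixel $(i,j)$ to its right and upper neighbors, then $\K^\star q$ is the net inflow. The corner pixel $(n+1,h+1)$ enters no difference, and the other pixels are connected. Hence $\operatorname{rank}\K=N-2$ and $\dim\ker\K^\star=2m-N+2=nh$.

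For a function $\psi$ on the faces, extended by zero, set
\begin{equation}\label{eq:curl}
(\curl\psi)_{i,j}=(\psi_{i,j}-\psi_{i,j-1},\;\psi_{i-1,j}-\psi_{i,j}).
\end{equation}
This map is injective and $\K^\star\curl=0$, so its range is $\ker\K^\star$.

The letters $c,C$ denote positive constants. Unless stated otherwise, they may depend on the grid and on the data.

\subsection{Bilevel Total Variation}
Given $f\in\R^N$ and $\alpha\ge0$, let $u_\alpha$ be the minimizer of
\[
\tfrac12\|u-f\|^2+\alpha\sum_\kappa\|(\K u)_\kappa\|,
\]
where $\kappa$ runs over the cells. The learning problem is to minimize $\J(u_\alpha)$ over $\alpha\ge0$, for a continuously differentiable loss $\J$. Write $e(\theta)=(\cos\theta,\sin\theta)$. The reformulation of \cite{DlR} minimizes $\J(u)$ over $x=(u,q,\alpha,r,\delta,\theta)$ subject to
\begin{equation}\label{eq:mpcc}
\begin{gathered}
u-f+\K^\star q=0,\qquad (\K u)_\kappa=r_\kappa e(\theta_\kappa),\qquad q_\kappa=\delta_\kappa e(\theta_\kappa),\\
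\delta_\kappa\ge0,\qquad 0\le r_\kappa\perp\alpha-\delta_\kappa\ge0 .
\end{gathered}
\end{equation}
A cell is \emph{inactive} if $r_\kappa>0$, \emph{active} if $\delta_\kappa<\alpha$, and \emph{biactive} otherwise. The residual of \eqref{eq:mpcc} is
\begin{multline*}
R(x)=\|u-f+\K^\star q\|+\sum_\kappa\Big(\|(\K u)_\kappa-r_\kappa e(\theta_\kappa)\|+\|q_\kappa-\delta_\kappa e(\theta_\kappa)\|\\
+|\min(\delta_\kappa,0)|+|\min(r_\kappa,\alpha-\delta_\kappa)|\Big).
\end{multline*}
Let $\F$ be the projection of the feasible set onto the variables $(u,q,\alpha)$. We measure distances in these variables. Our lower bounds are thus not caused by the polar coordinates, and they also hold for distances in $x$.

\subsection{The Dual Problem}
Let $B_\alpha=\{q:\|q_\kappa\|\le\alpha\text{ for all }\kappa\}$. The dual problem minimizes $\frac12\|f-\K^\star q\|^2$ over $B_\alpha$. Its solution set is
\[
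S_\alpha=\{q\in B_\alpha:\K^\star q=f-u_\alpha\},
\]
and $\F=\{(u_\alpha,q,\alpha):\alpha\ge0,\ q\in S_\alpha\}$. Let $G_\alpha$ be the dual objective minus its minimum. For $q\in B_\alpha$ and $q^*\in S_\alpha$,
\begin{equation}\label{eq:gap}
G_\alpha(q)=\tfrac12\|\K^\star(q-q^*)\|^2+\sum_\kappa\scalar{(\K u_\alpha)_\kappa}{q^*_\kappa-q_\kappa},
\end{equation}
and every term on the right is nonnegative.

\begin{lemma}\label{lem:res}
Let $\alpha\ge0$. The following hold with $C$ depending only on the grid.
\begin{itemize}
\item[(a)] For every $x$ with weight $\alpha$ there is $\tilde q\in B_\alpha$ such that
\[
\|q-\tilde q\|+\|u-(f-\K^\star\tilde q)\|\le CR(x),\qquad G_\alpha(\tilde q)\le CR(x)\dist(\tilde q,S_\alpha).
\]
\item[(b)] Let $H$ be convex and $\eta$-Lipschitz near $B_\alpha$, let $q$ minimize $G_\alpha+H$ over $B_\alpha$, and put $u=f-\K^\star q$. Then some $z$ in the normal cone to $B_\alpha$ at $q$ satisfies $\|z-\K u\|\le\eta$. If $r_\kappa=\|z_\kappa\|$ and $(\delta_\kappa,\theta_\kappa)$ are polar coordinates of $q_\kappa$, then $R(x)\le C\eta$.
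\end{itemize}
\end{lemma}
\begin{proof}
For (a), put $\zeta_\kappa=\min(r_\kappa,\alpha-\delta_\kappa)$ and
\[
\tilde r_\kappa=r_\kappa-\zeta_\kappa\ge0,\qquad \tilde\delta_\kappa=\max(\delta_\kappa+\zeta_\kappa,0)\in[0,\alpha].
\]
These differ from $r_\kappa$ and $\delta_\kappa$ by at most $R(x)$, and $\tilde r_\kappa>0$ implies $\tilde\delta_\kappa=\alpha$. Set $\tilde q_\kappa=\tilde\delta_\kappa e(\theta_\kappa)$, $z_\kappa=\tilde r_\kappa e(\theta_\kappa)$ and $\tilde u=f-\K^\star\tilde q$. The first estimate follows, $z$ is normal to $B_\alpha$ at $\tilde q$, and $\|z-\K\tilde u\|\le CR(x)$. Since $\nabla G_\alpha(\tilde q)=-\K\tilde u$, convexity gives, for every $q^*\in S_\alpha$,
\[
G_\alpha(\tilde q)\le-\scalar{\K\tilde u}{\tilde q-q^*}\le\scalar{z-\K\tilde u}{\tilde q-q^*}.
\]
This proves the second estimate.

For (b), the optimality condition provides a normal vector $z\in\K u-\partial H(q)$. Then $z_\kappa=r_\kappa e(\theta_\kappa)$, and the only nonzero terms of $R(x)$ are $\|(\K u)_\kappa-z_\kappa\|$.
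\end{proof}

\section{Error Bounds for a Fixed Weight}\label{sec:fixed}

We call $p\ge2$ a \emph{growth order} for $(f,\alpha)$ if
\[
G_\alpha(q)\ge c\,\dist(q,S_\alpha)^p\qquad\text{for all }q\in B_\alpha .
\]
The next theorem specializes the reduction argument of \cite{WP,Sturm}, followed by the usual passage from growth to residual bounds \cite{BNPS}. We give the proof because we need the exact number of steps.

\begin{theorem}\label{thm:upper}
Let $f\in\R^N$ and $\alpha>0$. Then $2^{nh+1}$ is a growth order. If $p$ is any growth order, then all $x$ with weight $\alpha$ and $R(x)\le1$ satisfy
\begin{equation}\label{eq:bounds}
\dist(q,S_\alpha)\le CR(x)^{\frac1{p-1}},\qquad \|u-u_\alpha\|\le CR(x)^{\frac p{2p-2}}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $q^*\in S_\alpha$. For $q\in B_\alpha$ write $\varepsilon=\|\K^\star(q-q^*)\|$, which is bounded on $B_\alpha$. We construct subspaces $\ker\K^\star=W_0\supsetneq W_1\supsetneq\cdots$ such that
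\begin{equation}\label{eq:W}
\dist(q-q^*,W_l)\le C\varepsilon^{2^{-l}}\qquad\text{for all }q\in B_\alpha .
\end{equation}
For $l=0$ this is linear algebra. Given $W_l$, let $V$ be the set of cells on which some element of $W_l$ is nonzero, and let $T=\{\kappa\in V:\|q^*_\kappa\|=\alpha\}$.

Suppose that some $w\in W_l$ has $\scalar{q^*_\kappa}{w_\kappa}<0$ for all $\kappa\in T$. This includes the case $T=\emptyset$. After scaling $w$, the field $q^*+w$ has norm less than $\alpha$ on every cell of $V$. Let $q'$ be the projection of $q$ onto $q^*+W_l$. It equals $q^*$ outside $V$, and $\|q'_\kappa\|\le\alpha+\|q-q'\|$ on $V$. Hence $(1-t)q'+t(q^*+w)\in S_\alpha$ for some $t\in[0,1]$ with $t\le C\|q-q'\|$. Thus $\dist(q,S_\alpha)\le C\varepsilon^{2^{-l}}$, and we stop.

Otherwise Gordan's alternative gives numbers $\lambda_\kappa\ge0$, $\kappa\in T$, not all zero, with $\sum\lambda_\kappa\scalar{q^*_\kappa}{w_\kappa}=0$ for all $w\in W_l$. Since $\|q_\kappa\|\le\|q^*_\kappa\|$ on $T$,
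\[
\sum\lambda_\kappa\|q_\kappa-q^*_\kappa\|^2\le-2\sum\lambda_\kappa\scalar{q^*_\kappa}{q_\kappa-q^*_\kappa}\le C\varepsilon^{2^{-l}}.
\]
So \eqref{eq:W} holds for the proper subspace $W_{l+1}=\{w\in W_l:w_\kappa=0\text{ whenever }\lambda_\kappa>0\}$.

The process stops at some $l\le nh$. By \eqref{eq:gap}, $2^{nh+1}$ is a growth order.

For \eqref{eq:bounds}, take $\tilde q$ from \Cref{lem:res}(a) and put $d=\dist(\tilde q,S_\alpha)$. Then $cd^p\le G_\alpha(\tilde q)\le CR(x)d$. This gives $d\le CR(x)^{1/(p-1)}$ and $G_\alpha(\tilde q)\le CR(x)^{p/(p-1)}$. Both estimates follow, the second by \eqref{eq:gap}.
\end{proof}

Each step above halves the exponent and removes at least one dimension. To approach the bound, almost every face must therefore cause a halving of its own. We achieve this along a path that sweeps the grid row by row.

\begin{theorem}\label{thm:snake}
Let $k=nh-\lfloor h/2\rfloor$ and $p=2^{k+1}$. There is an image $f$ with entries in $[-4,4]$ such that, for $\alpha=1$, the dual solution $q^*$ is unique and $p$ is the least growth order. Moreover, for small $s>0$ there are points $x_s$ with weight $1$, converging to a feasible point as $s\to0$, whose image and dual components $u^s,q^s$ satisfy
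\[
R(x_s)\le Cs^{p-1},\qquad \|q^s-q^*\|\ge cs,\qquad \|u^s-u_1\|\ge cs^{p/2}.
\]
In particular, neither exponent in \eqref{eq:bounds} can be increased.
\end{theorem}
\begin{proof}
We enumerate the faces in the rows $j=0,\dots,h-1$, one row after another. An even row is traversed from $(0,j)$ to $(n-1,j)$. An odd row is traversed from $(n-2,j)$ to $(0,j)$, and its face $(n-1,j)$ is \emph{skipped}. This gives faces $F_1,\dots,F_k$. Put $F_0=(0,-1)$.

To each $F_l$, $l\ge1$, we assign a cell $\kappa_l$, a unit vector $q^*_{\kappa_l}$ and an index $E_l$:
\[
\begin{array}{l|c|c|c|c}
F_l=(i,j)&\kappa_l&q^*_{\kappa_l}&F_{l-1}&E_l\\ \hline
j\text{ even},\ i=0&(0,j)&(1,1)/\sqrt2&(0,j-1)&(-1,j)\\
j\text{ even},\ i\ge1&(i,j)&-(1,1)/\sqrt2&(i-1,j)&(i,j-1)\\
j\text{ odd},\ i=n-2&(n-1,j)&(1,0)&(n-1,j-1)&(n-1,j)\\
j\text{ odd},\ i\le n-3&(i+1,j)&(-1,0)&(i+1,j)&(i+1,j-1)
\end{array}
\]
The cells $\kappa_l$ are distinct. For odd $j\le h-1$ we set $q^*_{n,j}=(1,0)$, and on all remaining cells we set $q^*_\kappa=(1/2,0)$. Let $f=\K^\star q^*$. Then $u_1=0$, $q^*\in S_1$ and $G_1(q)=\frac12\|\K^\star(q-q^*)\|^2$.

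Let $w=\curl\psi$. From \eqref{eq:curl} and the table we read off three facts.
\begin{itemize}
\item[(1)] The vector $w_{\kappa_l}$ depends only on the values of $\psi$ at $F_l$, $F_{l-1}$ and $E_l$. Any two of these values differ by at most $2\|w_{\kappa_l}\|$, and
\[
\scalar{q^*_{\kappa_l}}{w_{\kappa_l}}=-a_l\big(\psi(F_{l-1})-\psi(E_l)\big),\qquad a_l\in\{1,1/\sqrt2\}.
\]
\item[(2)] The index $E_l$ is not a face, or is a skipped face, or equals $F_{l'}$ with $l'\le l-2$. Neither $F_0$ nor $E_1$ is a face.
\item[(3)] For odd $j\le h-1$, the vector $w_{n,j}=(0,\psi_{n-1,j})$ is orthogonal to $q^*_{n,j}$.
\end{itemize}

We first show that $p$ is a growth order. Let $q\in B_1$ and $\varepsilon=\|\K^\star(q-q^*)\|$. Projecting onto $\ker\K^\star$, write $q-q^*=w+O(\varepsilon)$ with $w=\curl\psi$ bounded. On a cell with $\|q^*_\kappa\|=1$, the constraint $\|q_\kappa\|\le1$ gives
\[
\|w_\kappa\|^2\le-2\scalar{q^*_\kappa}{w_\kappa}+C\varepsilon .
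\]
By (3), $|\psi|\le C\varepsilon^{1/2}$ on the skipped faces. By (1), (2) and induction, $|\psi(F_l)|\le C\varepsilon^{2^{-l}}$ for all $l$. Hence $\|q-q^*\|\le C\varepsilon^{2^{-k}}$. This shows that $S_1=\{q^*\}$ and $G_1(q)\ge c\|q-q^*\|^p$.

We next show that this order is attained. For $0<s\le1/8$ define
\[
\psi(F_k)=s,\qquad \psi(F_{l-1})=4\psi(F_l)^2\quad(2\le l\le k),
\]
and let $\psi=0$ on the skipped faces. Then $0\le\psi(F_{l-1})\le\psi(F_l)/2$. For $l\ge2$, fact (2) gives $0\le\psi(E_l)\le\psi(F_{l-1})/2$, and so
\[
-2\scalar{q^*_{\kappa_l}}{w_{\kappa_l}}\ge\tfrac1{\sqrt2}\,\psi(F_{l-1})=2\sqrt2\,\psi(F_l)^2\ge\|w_{\kappa_l}\|^2 .
\]
Thus $q^*+w$ satisfies the constraint on $\kappa_l$. It also satisfies it on the cells in (3), where $w=0$, and on the cells with $\|q^*_\kappa\|=1/2$. On the one remaining cell $\kappa_1$, its squared norm is $1+2\psi(F_1)^2$, where $4\psi(F_1)=(4s)^{2^{k-1}}$. Normalizing this vector changes it by $O(s^{2^k})$. We obtain $q(s)\in B_1$ with
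\[
c_1s\le\|q(s)-q^*\|\le Cs,\qquad G_1(q(s))\le C_1s^p
\]
for small $s$. So no smaller number is a growth order.

Finally, let $q^s$ minimize $G_1+\eta\|\cdot-q(s)\|$ over $B_1$, with $\eta=2C_1s^{p-1}/c_1$. Comparison with $q(s)$ gives $\|q^s-q(s)\|\le c_1s/2$. Hence $q^s\to q^*$ and $\|q^s-q^*\|\ge c_1s/2$. \Cref{lem:res}(b) yields $x_s$ with $R(x_s)\le Cs^{p-1}$. Since $q^*$ vanishes nowhere, the angles can be chosen to converge. The growth estimate gives $\|u^s\|^2=2G_1(q^s)\ge cs^p$.
\end{proof}

\begin{remark}
By \Cref{thm:upper,thm:snake}, the worst growth order on a given grid satisfies
\[
nh+1-\lfloor h/2\rfloor\le\log_2p\le nh+1 .
\]
The two bounds coincide for images with three rows. For square images they give $\log_2p=N-O(\sqrt N)$.
\end{remark}

\section{Constraint Qualifications and Exact Penalties}\label{sec:free}

In \eqref{eq:mpcc} the weight is a variable, and this matters. In \Cref{thm:snake}, a tiny increase of $\alpha$ makes the field $q^*+w$ an exact dual solution. A lower bound for the MPCC therefore needs a degeneracy that a change of the weight does not remove.

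We first record what holds in general. We say that the power $\gamma>0$ is \emph{exact} at a feasible point $x^*$ if $x^*$ is an unconstrained local minimizer of $\J(u)+\rho R(x)^\gamma$ for some $\rho>0$. We use the following effective \L ojasiewicz inequality.

\begin{theorem}[Kurdyka, Spodzieja \cite{KS}]\label{thm:KS}
Let $P$ be a real polynomial map of degree at most $d$ in $M$ variables, with zero set $V$. Near each point of $V$ one has $\|P(y)\|\ge c\,\dist(y,V)^{d(6d-3)^{M-1}}$.
\end{theorem}

\begin{theorem}\label{thm:upperfree}
Let $f\in\R^N$.
\begin{itemize}
\item[(a)] On every bounded set of points $x$ with $\alpha\ge0$,
\[
\dist((u,q,\alpha),\F)\le CR(x)^{2^{-32N}}.
\]
\item[(b)] If $\alpha^*>0$ is a local minimizer of $\alpha\mapsto\J(u_\alpha)$, then the power $1/2$ is exact at every feasible point with weight $\alpha^*$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), introduce variables $a_\kappa,b_\kappa,g_\kappa\in\R$ and $e_\kappa\in\R^2$. The set $\F$ is the projection of the solution set of
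\begin{gather*}
u-f+\K^\star q=0,\qquad (\K u)_\kappa=a_\kappa^2e_\kappa,\qquad q_\kappa=b_\kappa^2e_\kappa,\\
\|e_\kappa\|^2=1,\qquad b_\kappa^2+g_\kappa^2=\alpha,\qquad a_\kappa g_\kappa=0 .
\end{gather*}
This system has degree $3$ in $N+1+7m\le8N$ variables. Given $x$, take $\tilde r,\tilde\delta$ from the proof of \Cref{lem:res}. Choose $a_\kappa^2=\tilde r_\kappa$, $b_\kappa^2=\tilde\delta_\kappa$, $g_\kappa^2=\alpha-\tilde\delta_\kappa$ and $e_\kappa=e(\theta_\kappa)$. The equations then hold up to $CR(x)$. The claim follows from \Cref{thm:KS}, compactness, and $3\cdot15^{8N-1}\le2^{32N}$.

For (b), combine \Cref{lem:res}(a) with \eqref{eq:gap} and $\dist(\tilde q,S_\alpha)\le2\alpha\sqrt m$. This gives $\|u-u_\alpha\|\le CR(x)^{1/2}$, uniformly for $\alpha$ near $\alpha^*$ and $R(x)\le1$. Near the feasible point we obtain
\[
\J(u)+\rho R(x)^{1/2}\ge\J(u_\alpha)\ge\J(u_{\alpha^*})
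\]
for large $\rho$.
\end{proof}

For a positive scalar weight, the hypotheses under which \cite[Theorem 3.4]{DlR} derives MPCC-RCPLD and M-stationarity at $x^*$ read as follows.
\begin{itemize}
\item[(H1)] On every cell with $r^*_\kappa=0$, one has $\delta^*_\kappa>0$ and $\cos\theta^*_\kappa\ne0$.
\item[(H2)] For $\theta$ near $\theta^*$, the linear forms $u\mapsto(\K u)^y_\kappa-\tan(\theta_\kappa)(\K u)^x_\kappa$, taken over the cells with $r^*_\kappa=0$, are linearly independent.
\end{itemize}
The remaining hypothesis there concerns vanishing weights and is void.

Our training pair is defined by
\[
\bar u=\one_{n+1,0}-\one_{n+1,h},\qquad
q^*_\kappa=\begin{cases}
(1,0),&\kappa=(i,0),\ 1\le i\le n,\\
(-1,0),&\kappa=(n,h),\\
(1/2,0),&\kappa=(0,0),\\
(-1/2,0),&\text{otherwise},
\end{cases}
\]
and
\begin{equation}\label{eq:data}
f=\bar u+\K^\star q^*,\qquad u^\dagger=\bar u+\tfrac1{16}(2\cdot\one_{n,0}-\one_{n,1}),\qquad \J(u)=\tfrac12\|u-u^\dagger\|^2 .
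\end{equation}
Let $x^*$ consist of $(\bar u,q^*,1)$, the numbers $r^*_\kappa=\|(\K\bar u)_\kappa\|$, and polar coordinates of $q^*$.

\begin{theorem}\label{thm:free}
Let $n\ge2$, $h\ge1$ and $p=2^n$. For the data \eqref{eq:data} the following hold.
\begin{itemize}
\item[(a)] The unique optimal weight is $\alpha=1$. The point $x^*$ is a global solution of the MPCC and satisfies \textup{(H1)} and \textup{(H2)}.
\item[(b)] There is a linear function that $x^*$ minimizes locally subject to \eqref{eq:mpcc}, and whose gradient is not a linear combination of the gradients of the constraints that hold with equality at $x^*$. Thus MPCC-RCPLD and the MPCC versions of the Abadie and Guignard conditions all fail at $x^*$.
\item[(c)] For small $s>0$ there are points $x_s\to x^*$ with weight $1$ such that
\[
R(x_s)\le Cs^{p-1},\qquad \dist((u^s,q^s,1),\F)\ge s/3,\qquad \J(u^s)\le\J(\bar u)-cs^{p/2}.
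\]
\end{itemize}
Consequently, no error bound with exponent greater than $1/(2^n-1)$ holds near $x^*$, and no power greater than $\frac12+\frac1{2^{n+1}-2}$ is exact at $x^*$.
\end{theorem}
\begin{proof}
We begin with the lower-level solutions for $\alpha=1+t$, $|t|\le1/4$. Let $b$ be the unit flow that runs from $(n+1,h)$ along row $h$ to $(0,h)$, down to $(0,0)$, and along row $0$ to $(n+1,0)$. Its nonzero entries are
\[
b^x_{i,h}=-1,\quad b^x_{i,0}=1\quad(0\le i\le n),\qquad b^y_{0,j}=-1\quad(0\le j<h),
\]
and $\K^\star b=\bar u$. The field $q^*+tb$ equals $(\alpha,0)$ on the cells $(i,0)$ with $i\ge1$, and $(-\alpha,0)$ on $(n,h)$. Its other values are among
\[
(\tfrac12+t,-t),\qquad(-\tfrac12,-t),\qquad(-\tfrac12-t,0),\qquad(-\tfrac12,0),
\]
all of norm less than $\alpha$. The gradient $\K\bar u$ is $(1,0)$ on $(n,0)$, $(-1,0)$ on $(n,h)$, and zero elsewhere. The primal-dual conditions therefore give
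\begin{equation}\label{eq:path}
u_\alpha=(1-t)\bar u,\qquad q^*+tb\in S_\alpha .
\end{equation}

Let $q\in S_\alpha$ be arbitrary. The cell $(n,0)$ is inactive, so $q_{n,0}=(\alpha,0)$. If $q$ agrees with $q^*+tb$ on a cell $(i,0)$ with $i\ge1$, the balance at pixel $(i,0)$ shows that their $x$-components agree on $(i-1,0)$. For $i\ge2$ this component is $\alpha$, which forces $q^y_{i-1,0}=0$. Going from right to left we reach $q^x_{0,0}=\frac12+t$. Hence
\begin{equation}\label{eq:ell}
\ell(x):=q^x_{0,0}-\alpha+\tfrac12=0\quad\text{at every feasible point with }|\alpha-1|\le\tfrac14 .
\end{equation}

(a) The vector $u^\dagger-\bar u$ is orthogonal to $\bar u$, so $\J(u_\alpha)=\J(\bar u)+t^2$ for $|t|\le1/4$. The norm $\|u_\alpha\|=\dist(f,\K^\star B_\alpha)$ is nonincreasing in $\alpha$. For $|t|\ge1/4$, \eqref{eq:path} therefore gives
\[
\|u_\alpha-\bar u\|\ge\sqrt2/4>\sqrt5/8=2\|u^\dagger-\bar u\|,
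\]
and thus $\J(u_\alpha)>\J(\bar u)$.

Condition (H1) holds because the $x$-component of $q^*$ vanishes nowhere. For (H2), consider a nontrivial combination of the forms. Among the cells with nonzero coefficient choose $(i,j)$ with $j$ maximal. The variable $u_{i,j+1}$ occurs in the form of this cell with coefficient $1$, and in no other form of the combination. So the combination is not zero.

(b) By \eqref{eq:ell}, $x^*$ is a local minimizer of $\ell$. Consider the direction with $d_q=\curl\one_{0,0}$ and $d_u=d_r=d_\alpha=0$. Let $(d_\delta,d_\theta)$ be the corresponding derivative of the polar coordinates of $q$. The field $d_q$ is supported on the active cells $(0,0)$, $(0,1)$ and the biactive cell $(1,0)$. We have $\K^\star d_q=0$, and $r^*=0$ on these three cells, so the linearized equations hold. On $(1,0)$ the vector $d_q=(0,1)$ is orthogonal to $q^*$, so $d_\delta=0$ there.

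The direction is thus orthogonal to the gradient of every constraint that holds with equality. The derivative of $\ell$ along it is $1$. Each of the listed constraint qualifications would make $x^*$ M-stationary for $\ell$ (see \cite{GLY,GY}), so each of them fails.

(c) Write $G=G_1$. Let $\psi_{i,0}=-s^{2^i}$ for $0\le i<n$, and let $\psi=0$ on the other faces. Define $q(s)=q^*+\curl\psi$, except on the cell $(n,0)$, where we keep the value $q^*_{n,0}$. For $1\le i<n$ and $v=s^{2^{i-1}}$,
\[
q(s)_{i,0}=(1-v^2,\;v^2-v),
\]
which has norm at most $1$. The cell $(n,h)$ is unchanged. Hence $q(s)\in B_1$ for small $s$. The modification on $(n,0)$ affects a single component by $s^{p/2}$, so \eqref{eq:gap} gives $G(q(s))=s^p$.

Put $\eta=4s^{p-1}$, and let $q=q^s$ minimize
\[
G(q)+\eta\big(q^x_{0,0}-\tfrac12+\|q-q^*\|^2\big)
\]
over $B_1$. \Cref{lem:res}(b) provides $u=u^s$, $z$ and $x_s$ with $R(x_s)\le Cs^{p-1}$. Set
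\[
U=\|u-\bar u\|,\qquad d_0=\tfrac12-q^x_{0,0},\qquad d_i=1-q^x_{i,0}\in[0,2]\quad(1\le i\le n).
\]
Comparison with $q(s)$ gives, for small $s$,
\begin{equation}\label{eq:compare}
G(q)+\eta\big(\|q-q^*\|^2-d_0\big)\le s^p+\eta(Cs^2-s)\le-\eta s/2 .
\end{equation}
In particular $d_0\ge s/2$. Since $\ell(x_s)=-d_0$ and $\ell$ is $\sqrt2$-Lipschitz, \eqref{eq:ell} yields the distance bound.

For $1\le i\le n$, the balance at pixel $(i,0)$ reads
\begin{equation}\label{eq:balance}
u_{i,0}=d_{i-1}-d_i+q^y_{i,0}.
\end{equation}
Both $d_i$ and $|q^y_{i,0}|$ are at most $\sqrt{2d_i}$. Therefore
\begin{equation}\label{eq:chain}
|d_{i-1}|\le3\sqrt{d_i}+U .
\end{equation}
By \eqref{eq:gap}, $G(q)\ge\frac12U^2+d_n$. Applying \eqref{eq:chain} for $i=n,\dots,1$ gives $d_0^p\le CG(q)$, while \eqref{eq:compare} gives $G(q)\le\eta d_0$. It follows that
\[
d_0\le Cs,\qquad U\le Cs^{p/2}.
\]
Also $\|q-q^*\|^2\le d_0$ by \eqref{eq:compare}, so $x_s\to x^*$ for a suitable choice of the angles.

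Applying \eqref{eq:chain} only for $i=n-1,\dots,1$ gives
\[
s/2\le d_0\le C\big(d_{n-1}^{2/p}+U^{4/p}\big)\le Cd_{n-1}^{2/p}+Cs^2 .
\]
Hence $d_{n-1}\ge cs^{p/2}$. On the cell $(n,0)$ we have
\[
z_{n,0}=\big(1+O(U+\eta),\;u_{n,1}-u_{n,0}+O(\eta)\big),\qquad q_{n,0}=z_{n,0}/\|z_{n,0}\| .
\]
Thus $q^y_{n,0}=u_{n,1}-u_{n,0}+O(\eta+U^2)$ and $d_n=O((U+\eta)^2)$. Inserting this in \eqref{eq:balance} with $i=n$, and using $p\ge4$, we get
\[
2u_{n,0}-u_{n,1}=d_{n-1}+O(s^{p-1})\ge cs^{p/2}.
\]
Finally,
\[
\J(u)-\J(\bar u)=\tfrac12U^2-\tfrac1{16}(2u_{n,0}-u_{n,1})\le-cs^{p/2}.
\]
The two consequences follow by letting $s\to0$.
\end{proof}

For $h=1$ we have $n=N/3-2$. Together, \Cref{thm:upperfree,thm:free} show that the worst-case exponent is $2^{-\Theta(N)}$. They also show that $1/2$ is the largest power that is exact for all sizes, even among square images.

\begin{remark}
The verification of MPCC-RCPLD in \cite{DlR} needs a linear dependence at $x^*$ to persist when the angles are perturbed. It infers this from the full rank in (H2). Full column rank gives uniqueness for the linear system in question, but it does not give solvability. Note also that for $h=1$ the argument before \eqref{eq:ell} determines $q$ completely. Unlike in \cite{GY}, the failure is then not caused by multiple lower-level multipliers.
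\end{remark}

\begin{remark}
Huber smoothing suffers the same loss of accuracy. Take $h=1$, $\alpha=1$ and $\eta=4s^{p-1}$. Let $q$ minimize $G+\frac\eta2\|\cdot\|^2$ over $B_1$, so that $u=f-\K^\star q$ is the smoothed solution. Since $\scalar{q^*}{q(s)-q^*}=-s+O(s^2)$, comparison with $q(s)$ gives $\|q-q^*\|\ge cs$. Because $h=1$, \eqref{eq:curl} and \eqref{eq:chain} give
\[
\|q-q^*\|\le C\Big(U+\sum_{i<n}|d_i|\Big)\le CG(q)^{1/p}.
\]
Estimating both inactive cells as above gives $G(q)\le C(U+\eta)^2$. Hence $\|u-\bar u\|\ge c\,\eta^{p/(2p-2)}$ for small $\eta$.
\end{remark}

\section{Size of the Gradient on the Inactive Set}\label{sec:tiny}

The stationarity systems of \cite{DV,DlR} distinguish the cells with $(\K u)_\kappa\ne0$ from the others, and divide by $\|(\K u)_\kappa\|$ on the former. The squaring in \eqref{eq:chain} can make these numbers extremely small, even for exact solutions with very simple data.

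\begin{theorem}\label{thm:tiny}
Let $n\ge7$, $h\ge1$, $\alpha=1$ and $f=2\cdot\one_{n+1,0}-\one_{0,1}$. Then the denoised image $u=u_1$ satisfies
\[
0<\|(\K u)_{i,0}\|<2^{\,1-2^{n-3}}\qquad\text{for }0\le i\le n-1 .
\]
\end{theorem}
\begin{proof}
Let $Z$ be the set of pixels with $j\ge1$, without the corner $(n+1,h+1)$. Then $|Z|=N-n-3\ge17$. We look for a solution with
\[
u=\mu\text{ on }Z,\qquad u_{i,0}=\mu+y_i,\qquad u_{n+1,h+1}=0,\qquad q_{i,0}=(a_i,-b_i),
\]
where $(a_i,b_i)=(\cos\vartheta_i,\sin\vartheta_i)$ and $0<\vartheta_i\le\pi/2$. Put $a_{-1}=0$ and $\tau_i=b_i/(a_i+b_i)\in(0,b_i]$. Consider the equations
\begin{gather}
a_i-b_i-\tau_iy_{i+1}=a_{i-1}+\mu\qquad(0\le i\le n),\label{eq:t1}\\
y_{n+1}=2-a_n-\mu,\qquad y_i=\tau_iy_{i+1}\qquad(0\le i\le n),\label{eq:t2}\\
(N-2)\mu=a_n-1-\sum_{i=0}^ny_i .\label{eq:t3}
\end{gather}

We first show that they have a solution. Let $(\mu,y)\in[-1,0]\times[0,3]^{n+2}$. As $\vartheta_i$ runs from $0$ to $\pi/2$, the left side of \eqref{eq:t1} decreases strictly from $1$ to $-1-y_{i+1}$. The right side lies in $[-1,1)$. So \eqref{eq:t1} determines $\vartheta_0,\dots,\vartheta_n\in(0,\pi/2]$ successively, as continuous functions of $(\mu,y)$. Next, \eqref{eq:t2} defines a new vector $y'\in(0,3]^{n+2}$. With $y'$ on its right side, \eqref{eq:t3} defines a new value $\mu'$. It lies in $[-1,0]$ because $N-2\ge3n+4$. Brouwer's theorem gives a fixed point, which solves \eqref{eq:t1}--\eqref{eq:t3} with $\mu\le0$ and all $y_i>0$. Summing \eqref{eq:t1} and subtracting the result from \eqref{eq:t3} yields
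\begin{equation}\label{eq:t4}
|Z|\,\mu=-1+\sum_{i=0}^nb_i .
\end{equation}

We now verify optimality. By \eqref{eq:t2},
\begin{equation}\label{eq:t5}
(\K u)_{i,0}=(y_{i+1}-y_i,\,-y_i)=\frac{y_{i+1}}{a_i+b_i}\,q_{i,0},
\end{equation}
and $\K u$ vanishes on all other cells. Equations \eqref{eq:t1} and \eqref{eq:t2} give $u=f-\K^\star q$ in row $0$.

It remains to choose $q$ on the cells with $j\ge1$. At a pixel $(i,j)\in Z$, the net inflow from these cells must be $f_{i,j}-\mu$, increased by $b_i$ if $j=1$ and $i\le n$. These demands sum to zero by \eqref{eq:t4}. They are nonnegative except at $(0,1)$, which has the supply $1+\mu-b_0\le1$. Send each demand from $(0,1)$ along a path in $Z$ that moves only right and up. The resulting field has $q^x_\kappa,q^y_\kappa\ge0$ and $q^x_\kappa+q^y_\kappa\le1$ on these cells. Hence $q\in B_1$, and $u$ is the denoised image.

It remains to estimate $y_n$. By \eqref{eq:t4}, $|\mu|\le1/17$ and $\sum b_i\le1$. So $b_{i_0}\le1/4$ for some $i_0\le3$. For $i\ge1$, \eqref{eq:t1} gives
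\[
b_i\le1-a_{i-1}+|\mu|\le b_{i-1}^2+|\mu|,\qquad\text{hence}\qquad 2b_i\le\max\big((2b_{i-1})^2,\,4|\mu|\big).
\]
By induction,
\begin{equation}\label{eq:t6}
2b_i\le\max\big(2^{-2^{i-3}},\,4|\mu|\big)\le\tfrac12\qquad(3\le i\le n).
\end{equation}
Thus $y_i\le y_{i+1}/4$ for $3\le i\le n$, and $y_i\le y_{i+1}$ for all $i\le n$. This gives $\sum_{i=0}^ny_i\le2y_n\le6b_n$. By \eqref{eq:t3},
\[
25|\mu|\le(N-2)|\mu|\le b_n^2+6b_n\le7b_n ,
\]
so $4|\mu|<2b_n$. Now \eqref{eq:t6} forces $2b_n\le2^{-2^{n-3}}$. For $i\le n-1$, \eqref{eq:t5} gives
\[
0<\|(\K u)_{i,0}\|\le y_n\le3b_n<2^{1-2^{n-3}} .
\]
This proves the theorem.
\end{proof}

On a $16\times16$ image, the theorem gives fourteen nonzero gradients below $2^{-2047}$. The smallest positive double precision number is $2^{-1074}$.

\begin{remark}
For three rows the bound is $2^{-2^{\Omega(N)}}$, and this order is optimal for $\alpha=1$ and bounded integer data. Indeed, $\|(\K u_1)_\kappa\|^2$ is defined by an existential formula with $O(N)$ variables and $O(N)$ polynomials of bounded degree and bounded integer coefficients. Quantifier elimination \cite[Chapter 14]{BPR} shows that it is a root of a nonzero integer polynomial whose coefficients have $2^{O(N)}$ bits. By Cauchy's root bound it is either zero or at least $2^{-2^{O(N)}}$.
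\end{remark}

\section{Conclusions and Perspectives}\label{sec:conclusions}

The MPCC reformulation of scalar total variation learning need not satisfy any constraint qualification, even at a global solution that fulfills (H1) and (H2). At positive weights two guarantees remain: a square-root bound for the image, and a H\"older bound with exponentially small exponent for the dual variable. The first exponent cannot be raised uniformly in the image size, and the second is exponentially small in the worst case.

Our examples are constructed, and they say nothing about typical images. They use the boundary convention of \Cref{sec:problem}; we have not treated Neumann or periodic differences. Two quantitative questions remain open. One is the gap of $\lfloor h/2\rfloor$ between \Cref{thm:upper,thm:snake}. The other concerns square images, where the chains in \Cref{thm:free,thm:tiny} have length of order $\sqrt N$. We do not know whether they can be replaced by chains of length proportional to $N$, as in \Cref{thm:snake}.

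\end{document}
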